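# Deterministic Dynamic Kernel Graph Sparsifiers with Polylogarithmic Worst-Case Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric graph of $n$ points in $\mathbb R^d$ joins every two points $x,y$ by an edge of weight $f(\|x-y\|_2)$. Cao, Deng, Jin, Li, Song, Sun and Weinstein gave a randomized data structure for keeping a spectral sparsifier of this graph as points move, when $f$ is multiplicatively Lipschitz. Its update time is $n^{o(1)}$, and it tolerates an adaptive adversary only if the aspect ratio $\alpha$ satisfies $\alpha^d\le\mathrm{poly}(n)$.

We give a *deterministic* data structure. For every fixed nonincreasing Lipschitz kernel and fixed accuracy, its *worst-case* update time is $\mathrm{poly}(d,\log n,\log\alpha)$, with no condition on $d$ or $\alpha$. A randomized variant depends polynomially on the accuracy and withstands an adversary who sees all past random bits. Both extend to non-monotone kernels at a cost polynomial in the largest factor $\mu$ by which $f$ increases. We show that $\Omega(\min\{n,\mu\})$ edge changes per update can be necessary, so the earlier theorem also needs a bound on $\mu$.

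## 1 Introduction

Spectral clustering, graph-based semi-supervised learning and particle simulation all work with a complete graph whose weights are kernel values. A spectral sparsifier replaces this graph by a sparse one with nearly the same Laplacian. For kernels that vary slowly with distance, randomized algorithms find a sparsifier in almost linear time [ACSS20, Qua21].

In these applications the points move. One move changes $n-1$ weights, so dynamic sparsifiers for general graphs [ADK+16, PYZ26] need $\Omega(n)$ time to process it. Cao et al. [CDJ+22] introduced the problem of doing better. They combine a random projection, a well separated pair decomposition and edge resampling, and state an update time of $n^{o(1)}$.

That guarantee assumes that the moves do not depend on the sparsifier, which fails when the sparsifier is used to compute the next move. Their extension to adaptive moves requires $\alpha^d\le\mathrm{poly}(n)$, and hence $d=O(\log n)$ once $\alpha\ge2$. This leaves the following question.

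> *Can a spectral sparsifier of a high-dimensional geometric graph be maintained deterministically, in polylogarithmic time for every single update?*

We answer it affirmatively for nonincreasing Lipschitz kernels, and we determine how far monotonicity can be relaxed. The main new tool is a deterministic procedure that turns an approximation of a dense adjacency matrix into an approximation of its Laplacian, with few changes per vertex update.

### 1.1 Model

Let $P\subset\mathbb R^d$ be a changing set of at most $n$ points. We scale so that the distances in $P$ always lie in $[1,\alpha]$, with $\alpha\ge2$. Given $f:(0,\infty)\to(0,\infty)$, let $G$ be the complete graph on $P$ with weights $\mathsf K(x,y)=f(\|x-y\|_2)$.

**Definition 1.1 (Dynamic sparsifier).** Let $\epsilon\in(0,0.1)$. The data structure explicitly stores a nonnegatively weighted graph $H$ on $P$ with $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$. Such an $H$ is an *$\epsilon$-spectral sparsifier*. The set $P$ starts empty and changes by $\mathrm{Insert}(x)$ and $\mathrm{Delete}(x)$.

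The move operation of [CDJ+22] is a deletion followed by an insertion, and initialization consists of $n$ insertions.

**Definition 1.2 (Kernel classes).** Let $L\ge1$ be an integer.

- $f$ is *$L$-Lipschitz* if $c^{-L}\le f(ct)/f(t)\le c^L$ for all $c\ge1$ and $t>0$.
- $f$ is *coarsely $L$-Lipschitz* if $2^{-L}\le f(ct)/f(t)\le2^L$ for all $c\in[1,2]$ and $t>0$.
- $f$ is a *Gaussian mixture* if $f(t)=\int e^{-st^2}d\nu(s)$ for a positive measure $\nu$ on $[0,\infty)$.
- The *growth* of $f$ is $\mu:=\sup_{1\le t\le t'\le\alpha}f(t')/f(t)$.

The $(C,L)$-Lipschitz condition of [CDJ+22], for any $C>1$, implies the first condition by chaining. Writing $f$ in terms of squared distance changes $L$ by a factor of two. The second condition is weaker, allows jumps, and is essentially that of [ACSS20]. For $p>0$, both $t^{-p}$ and $(1+t^2)^{-p}$ are Lipschitz Gaussian mixtures. Every nonincreasing kernel has $\mu=1$.

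We use the real RAM with floor, square roots, exponentials and unit-cost evaluation of $f$. The parameters $n,\alpha,\mu,L,\epsilon$ are known to the algorithm.

## 2 Our Results

Our main result removes the randomness from [CDJ+22, Theorems 2.1 and 2.2], removes the condition on $\alpha^d$, and replaces $n^{o(1)}$ by a polylogarithm.

**Theorem 2.1 (Informal version of Theorem F.1).** *For every $L$-Lipschitz kernel, an $\epsilon$-spectral sparsifier can be maintained deterministically with worst-case update time and maximum degree*
$$\mathrm{poly}(d,\mu,\log\alpha)\cdot(\log n)^{O(L)}\cdot2^{O(L/\epsilon)}.$$
*For $L$-Lipschitz Gaussian mixtures the bound is $\mathrm{poly}(d,\log\alpha)\cdot(\epsilon^{-1}\log n)^{O(L)}$.*

Inserting $n$ points gives a deterministic static construction in near-linear time. We know of no earlier one in high dimension.

With randomization, the dependence on $1/\epsilon$ is polynomial for every kernel in the class.

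**Theorem 2.2 (Informal version of Theorem G.2).** *For every coarsely $L$-Lipschitz kernel, an $\epsilon$-spectral sparsifier can be maintained against an adaptive adversary who sees all past random bits. With high probability, the worst-case update time and the maximum degree are*
$$\mathrm{poly}(d,\mu,\log\alpha,1/\epsilon)\cdot(2+L^{-1}\log n)^{O(L)}.$$

The dependence on $\mu$ cannot be removed.

**Theorem 2.3 (Informal version of Theorem H.1).** *For every coarsely $L$-Lipschitz kernel with $\mu\ge12\cdot8^L$, there is a fixed sequence of moves in dimension $O(\log n)$, each of which forces $2^{-O(L)}\min\{n,\mu\}$ edge changes.*

Suppose that $L=o(\log n)$, that $d$, $\log\alpha$ and $1/\epsilon$ are $n^{o(1)}$, and that $d$ is at least a large constant times $\log n$. Then Theorems 2.2 and 2.3 show that update time $n^{o(1)}$ is possible **if and only if** $\mu=n^{o(1)}$.

The main theorem of [CDJ+22] is stated without a hypothesis on $\mu$. It cannot hold in that generality: Example H.2 refutes it for $\mathsf K(x,y)=|x-y|^2$ on the line.

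Our bounds improve the dependence on $n$. The polynomials in $d$, $\log\alpha$ and $1/\epsilon$ are not optimized, and their degrees are higher than those stated in [CDJ+22].

Since $H$ has small degree and changes little, one can also maintain every entry of $L_Hv$ under point updates and coordinate updates to $v$, within the same time. This vector is within $\epsilon\|L_G\|\|v\|_2$ of $L_Gv$. Theorem 2.3 of [CDJ+22] maintains only a sketch of such a vector.

**Roadmap.** Section 3 explains the ideas and Section 4 lists open problems. All proofs are in the Appendix.

## 3 Technical Overview

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $J$ for the all-ones matrix. A weighted graph is identified with its adjacency matrix $W$, and $L_W=\mathrm{diag}(W\mathbf 1)-W$. For a set $S$, $L_S$ is the Laplacian of the unweighted clique on $S$. Logarithms are in base two, and $n\ge4$.

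### 3.2 The Deterministic Data Structure

**From relative to additive error.** We split $f$ into layers, each responsible for distances up to some radius $r$. For each layer we cover the close pairs by clusters of diameter $r\cdot\mathrm{polylog}(n)$. If $\mu$ is small, $G$ contains a clique of substantial weight on each cluster $S$. It then suffices to approximate the layer on $S$ with additive error $\eta L_S$ for a small $\eta$.

**Covers.** We use every member of a small hash family. The guarantee for close pairs then holds on all of $\mathbb R^d$, and in particular for points that arrive later. A greedy rule decides how to concatenate the hash functions on a given block of points. Dyadic blocks of insertion times make the construction dynamic.

**Adjacency matrices.** A deterministic algorithm cannot approximate an arbitrary dense matrix without reading most of it. However, sampling along an expander does approximate a bounded positive semidefinite (PSD) matrix [BDM+24]. We therefore design each layer to be a difference of two bounded PSD kernels.

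**Degrees.** The expander can give some vertices the wrong weighted degree, and one wrong degree ruins the Laplacian. Repairing a vertex disturbs its neighbors, which could start a cascade of repairs.

We avoid a cascade by working in two stages. First we delete all edges at vertices whose degree is too large. Deletions cannot make another degree too large, and they leave only a few degrees too small. Then each deficient vertex receives a star whose leaves are used by no other star. These stars are light enough at their leaves that no further repair is needed.

### 3.3 Adaptive Adversarial Updates

For Theorem 2.2 we replace the expander by random edges, redrawn on a fixed schedule. In a cluster of size $N$, all current edges were drawn within a window of updates much shorter than $N$. They are independent of the cluster at the start of that window. The adversary has changed only a few rows and columns since then, and these have small spectral norm.

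## 4 Conclusion

For Lipschitz kernels of small growth, dynamic sparsification needs neither randomness nor a relation between dimension and aspect ratio. For kernels of polynomially large growth, subpolynomial update time is impossible. We leave open whether the factor $2^{O(L/\epsilon)}$ in Theorem 2.1 can be made polynomial in $1/\epsilon$ for all Lipschitz kernels, and whether the dependence on $\log\alpha$ can be removed.

# Appendix

**Roadmap.** Section A discusses related work and Section B states the tools we cite. Sections C, D and E construct the layers, the covers and the cluster sparsifier. Section F combines them into the deterministic data structure. Section G gives the randomized variant and Section H the lower bound.

## A Related Work

**Kernel graphs.** The closest work is [CDJ+22], which builds on [ACSS20]. Quanrud [Qua21] gives a randomized near-linear static algorithm for smooth kernels. The dynamic similarity graphs of [LMS25] are designed to preserve cluster structure. Feature embeddings and discrepancy are used for smooth kernel sums in [CKW24].

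**General graphs.** Under edge updates, polylogarithmic amortized time is known against oblivious [ADK+16] and adaptive [PYZ26] adversaries. The latter paper also treats degree and adjacency errors separately, and it repairs degrees by random resampling. Our resampling schedule is a variant of proactive resampling [BBP+22]. The deterministic static algorithm of [LV26] takes the whole edge list as input, which here has quadratic size.

**Deterministic sampling.** Lemma E.2 combines three known ideas: expander sampling of PSD matrices [BDM+24], greedy halving of kernel sums [KL19], and dyadic merging [BS80]. Our time blocks also follow [BS80].

**Hashing.** Section D uses projection hashing [DIIM04], the removal of dense balls [AR15], and the probing of nearby buckets [LJW+07]. Deterministic near neighbor structures with polynomial preprocessing time appear in [Ind00, KPP26]. We need near-linear preprocessing and an almost uniform cover of close pairs, so we prove the required statement directly.

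## B Preliminary

**Definition B.1.** A symmetric function $W(x,y)$ is *$\Gamma$-factorable* if $W=K^+-K^-$ for PSD kernels $K^\pm$ that we can evaluate and that satisfy $K^\pm(x,x)\le\Gamma$.

**Fact B.2 (Schur).** *If $W$ is a $\Gamma$-factorable matrix and $E$ is symmetric, then $\|W\circ E\|\le2\Gamma\|E\|$.*

*Proof.* For PSD $K$, both matrices $K\circ(\|E\|I\pm E)$ are PSD. Hence $\|K\circ E\|\le\|E\|\max_xK(x,x)$. ∎

**Fact B.3 (Margulis, Gabber–Galil; see [HLW06, Section 8]).** *For every $k$ there is an $8$-regular multigraph on $k^2$ vertices, with neighbors computable in constant time, whose normalized adjacency matrix $A$ satisfies $\|A-J/k^2\|\le5\sqrt2/8$.*

**Fact B.4 ([ABI86]).** *In $\mathrm{poly}(d)$ time one can list $O(d^2)$ vectors in $\{\pm1\}^d$ such that a uniform member of the list has unbiased, $4$-wise independent coordinates.*

**Fact B.5 (Matrix Bernstein [Tro12]).** *Let $Z_i$ be independent, symmetric, mean-zero $N\times N$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. Then $\Pr[\|\sum_iZ_i\|\ge t]\le2N\exp(-t^2/(2v+2Rt/3))$.*

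**Fact B.6.** *Let $f$ be coarsely $L$-Lipschitz and $\Delta\ge8$. If $t\in[1,\alpha]$, $r\in[1,8\alpha]$ and $t\le\Delta r$, then $f(r)\le\mu(2\Delta)^Lf(t)$.*

*Proof.* Changing the argument by a factor $c\ge1$ changes $f$ by at most $(2c)^L$. This settles the case $r<t$. If $r\ge t$, then $f(r)\le16^Lf(\min\{r,\alpha\})\le16^L\mu f(t)$. ∎

## C Splitting the Kernel into Layers

**Definition C.1 (Layering).** A *$(\kappa,B)$-layering* of $f$ consists of $\kappa$ functions $\phi_k:[0,\infty)\to[0,1]$, radii $r_k\in[1,8\alpha]$ and heights $0<h_k\le Bf(r_k)$ such that, for all $t\in[1,\alpha]$,
$$\sum_kh_k\phi_k(t)\le(1+\epsilon)f(t),\qquad\sum_{k:\,r_k\ge t}h_k\phi_k(t)\ge(1-\epsilon)f(t).$$
It is $\Gamma$-factorable if every kernel $\phi_k(\|x-y\|)$ is.

All kernels constructed in this section can be evaluated in $\mathrm{poly}(d,L,1/\epsilon)$ time.

### C.1 Gaussian Mixtures

**Lemma C.2.** *An $L$-Lipschitz Gaussian mixture has a $1$-factorable layering with $\kappa=O(\log\alpha)$ and $B=(2L/\epsilon)^{L/2}$.*

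*Proof.* Let $\delta^2=\epsilon/(2L)$. For $0\le k\le\lceil\log\alpha\rceil$ put
$$r_k=2^k,\qquad g_k(t)=f\Big(\sqrt{t^2+\delta^2r_k^2}\Big),\qquad h_k=g_k(0)\le\delta^{-L}f(r_k).$$
Put $g_k=0$ for larger $k$, and let $\phi_k=(g_k-g_{k+1})/h_k$. This is a Gaussian mixture with $\phi_k(0)\le1$, so it defines a PSD kernel with values in $[0,1]$.

The full sum telescopes to $g_0(t)\le f(t)$. The restricted sum equals $g_k(t)$ for the least $k$ with $r_k\ge t$. Since $r_k\le2t$, it is at least $(1+4\delta^2)^{-L/2}f(t)\ge(1-\epsilon)f(t)$. ∎

### C.2 General Lipschitz Kernels

We perturb the distance by a random factor whose tail function is a polynomial in a Gaussian. This randomness only serves to define explicit functions. The density is a Jackson kernel with extra factors that control its tails.

**Lemma C.3.** *For $\delta\in(0,1)$ there are a random variable $Z>0$ and an explicit polynomial $\chi$ of degree $O(L\log2L+L/\delta)$ such that $\Pr[Z\ge z]=\chi(2^{-z^2})$ for all $z\ge0$, and $Y:=\max\{Z,1/Z\}^L$ satisfies $\mathbb EY\le1+\delta$.*

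*Proof.* For odd $q$, let $S_q(v)=\sin(q\arcsin v)/(qv)$. This is a polynomial of degree $q-1$ with $S_q(0)=1$ and $|S_q(v)|\le\min\{1,1/(q|v|)\}$ on $[-1,1]$. Define
$$F=\prod_{i:\ 9\le3^i\le9L}S_{3^i}^{\,2\lceil9L/3^i\rceil}.$$
Each factor has degree $O(L)$, so $\deg F=O(L\log2L)$.

We claim that $F(v)\le e^{1-L|v|}$ on $[-1,1]$. This is clear for $|v|<1/L$. Otherwise take the largest $i$ with $3^i|v|\le9$. It occurs in the product and $|S_{3^i}(v)|\le1/3$, so $F(v)\le3^{-18L/3^i}\le e^{-L|v|}$.

Take an odd $q\ge L\log2L$, and let $V\in(-1,1)$ have density proportional to
$$\rho(v)=(1-v^2)^LF(v)S_q(v)^4.$$
This polynomial has degree $O(q)$, takes values in $[0,1]$ on $[-1,1]$, and has $\rho(0)=1$. Bernstein's inequality $|\rho'(v)|\le\deg\rho/\sqrt{1-v^2}$ therefore gives $\int_{-1}^1\rho=\Omega(1/q)$.

Set $Z=\sqrt{1-\log(1+V)}$. Then $Z\ge z$ exactly when $(1+V)/2\le2^{-z^2}$. We take $\chi$ to be the distribution function of $(1+V)/2$, which is a polynomial of degree $O(q)$ on $[0,1]$.

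Next, $\max\{Z,1/Z\}\le1/(1-|V|)$. For $V\ge0$ this is the inequality $2V-V^2-\log(1+V)\ge0$, whose left side is concave and vanishes at $0$ and $1$. For $V<0$ it is $1+\log y\le y^2$ with $y=1/(1+V)\ge1$.

Bernoulli's inequality now gives $Y-1\le L|V|(1-|V|)^{-L}$. Since $(1+|v|)^LF(v)\le e$,
$$\mathbb EY-1\le O(q)\cdot eL\int_{-1}^1|v|S_q(v)^4dv\le O(q)\cdot\frac{2eL}{q^2}=O(L/q).$$
A suitable $q=\Theta(L\log2L+L/\delta)$ makes this at most $\delta$. ∎

**Lemma C.4.** *An $L$-Lipschitz $f$ has a $\Gamma$-factorable layering with $\kappa=O(L\epsilon^{-1}\log\alpha)$, $B=2^L$ and $\Gamma=2^{O(L\log2L+L/\epsilon)}$.*

*Proof.* Apply Lemma C.3 with $\delta=\epsilon/4$, and let $s_k=e^{k\delta/L}$ for $k\in\mathbb Z$. For each $k$ with $s_k\in[1/2,4\alpha]$, put $r_k=2s_k$, $h_k=f(s_k)$ and
$$\phi_k(t)=\Pr[s_{k-1}<t/Z\le s_k]=\chi\big(2^{-t^2/s_k^2}\big)-\chi\big(2^{-t^2/s_{k-1}^2}\big).$$

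**Factorability.** The polynomial $\chi$ is bounded by $1$ on $[0,1]$. Its coefficients in the shifted Chebyshev basis are thus at most $2$ in absolute value, and its monomial coefficients have absolute sum $2^{O(\deg\chi)}$. Each monomial gives a Gaussian or constant kernel with unit diagonal. Grouping the terms by sign gives $K^\pm$.

**Accuracy.** Fix $t\in[1,\alpha]$ and let $s$ be $t/Z$ rounded up to the grid $(s_k)_{k\in\mathbb Z}$. Then $e^{-\delta}/Y\le f(s)/f(t)\le e^\delta Y$. The full sum is at most $\mathbb Ef(s)\le e^\delta(1+\delta)f(t)\le(1+\epsilon)f(t)$.

If $Y<2$, then $s\in[t/2,4t]$, so $s$ indexes a layer of radius at least $t$. The restricted sum is therefore at least
$$e^{-\delta}f(t)\,\mathbb E[Y^{-1}\mathbf 1_{Y<2}]\ge e^{-\delta}f(t)\,\mathbb E[2-Y]\ge(1-\epsilon)f(t).\qquad∎$$

## D Deterministic Covers

**Lemma D.1 (Hash family).** *Let $r>0$, let $w\ge1$ be an integer, and put $R=2wr$. There is an explicit family of $m=O(d^2w)$ maps $b_j:\mathbb R^d\to\mathbb Z$, indexed by $j\in\mathbb Z_m$, such that for all $x,y\in\mathbb R^d$ and uniform $j$:*

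- *Part 1. If $\|x-y\|\le r$, then $\mathbb E|b_j(x)-b_j(y)|\le2/w$.*
- *Part 2. If $\|x-y\|>R$, then $\Pr[b_j(x)\ne b_j(y)]\ge3/16$.*

*Proof.* Take all maps $x\mapsto\lfloor(\langle g,x\rangle/r+u)/w\rfloor$, with $g$ from Fact B.4 and $u\in\{0,\dots,w-1\}$. For $v=x-y$ we have $\mathbb E\langle g,v\rangle^2=\|v\|^2$ and $\mathbb E\langle g,v\rangle^4\le3\|v\|^4$.

For fixed $g$, the differences of the two hash values have a common sign. The identity $\sum_u\lfloor(a+u)/w\rfloor=\lfloor a\rfloor$ bounds their mean absolute value by $(|\langle g,v\rangle|/r+1)/w$. This gives Part 1.

By the Paley–Zygmund inequality, $|\langle g,v\rangle|\ge\|v\|/2$ with probability at least $3/16$. If $\|v\|>2wr$, the hash values then differ for every $u$. ∎

**Lemma D.2 (Cover).** *Let $r>0$, $d\le n$ and $\xi\in[1/n,1/2]$. There are parameters, independent of $r$,*
$$m=O(d^2\xi^{-1}\log n),\qquad8\le\Delta=O(\xi^{-1}(1+L^{-1}\log n)),\qquad\Lambda=(2+L^{-1}\log n)^{O(L)}$$
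*with the following property. Given a multiset $Q$ of at most $4n$ points, one can deterministically build partitions $\mathcal P_j$ of $Q$, for $j\in\mathbb Z_m$, in time $|Q|\,\mathrm{poly}(d,\log n,1/\xi)$. Given any $y\in\mathbb R^d$, one can then compute lists $\mathcal N_j(y)\subseteq\mathcal P_j$ in time $\Lambda\,\mathrm{poly}(d,\log n,1/\xi)$, such that:*

- *Part 1. $|\mathcal N_j(y)|\le\Lambda$.*
- *Part 2. For $A\in\mathcal P_j$, the set $A\cup\{y:A\in\mathcal N_j(y)\}$ has diameter at most $\Delta r$.*
- *Part 3. If $x\in Q$ and $\|x-y\|\le r$, then for at least $(1-\xi)m$ indices $j$, the part of $\mathcal P_j$ containing $x$ belongs to $\mathcal N_j(y)$.*

*Proof.* Let $\ell=\lceil C\log n\rceil$ for a large constant $C$. Apply Lemma D.1 with $w=\lceil2\ell/(L\xi)\rceil$.

**Construction.** Each table $j$ starts with one bucket $Q$, whose key is the empty string. Round $i=1,\dots,\ell$ has two steps.

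1. For each nonempty bucket $S$ of each table $j$, compute a coordinatewise median $z$. Remove the points within distance $3R$ of $z$. If there are any, they form a part of $\mathcal P_j$, stored with center $z$ and the key of $S$.
2. Choose a shift $\sigma_i\in\mathbb Z_m$. In each table $j$, split every bucket by the value of $b_{j+\sigma_i}$ and append this value to the key. The shift is chosen, by trying all $m$ values, to minimize the resulting potential $\Phi=\sum_j\sum_S|S|^2$.

**All points are assigned.** Consider a bucket $S$ at the start of a round.

Suppose some $x\in S$ has a set $S'\subseteq S$ of at least $3|S|/4$ points within distance $R$. In each coordinate $c$, at least half of the points $p\in S$ satisfy $|p_c-x_c|\ge|z_c-x_c|$. At least $|S|/4$ of them lie in $S'$. Summing over coordinates gives
$$\tfrac14|S|\,\|z-x\|^2\le\sum_{p\in S'}\|p-x\|^2\le|S|R^2.$$
Hence $\|z-x\|\le2R$, and step 1 removes all of $S'$. The remaining points contribute at most $|S|^2/16$ to $\Phi$.

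Otherwise, at least $|S|^2/4$ ordered pairs in $S$ are at distance more than $R$. A uniform shift separates each of them with probability at least $3/16$. The expected new contribution of $S$ is then at most $(61/64)|S|^2$.

So the best shift multiplies $\Phi$ by at most $61/64$. Initially $\Phi\le16mn^2=O(\ell n^5)$. For large $C$ we get $\Phi<1$ after round $\ell$, and every bucket is empty.

**Queries.** Let $c_j(y)=(b_{j+\sigma_1}(y),\dots,b_{j+\sigma_\ell}(y))$. A part of $\mathcal P_j$ belongs to $\mathcal N_j(y)$ if both of the following hold:

- its key is within $\ell_1$-distance $L$ of the prefix of $c_j(y)$ of the same length;
- its center is within distance $3R+r$ of $y$.

There are at most $\Lambda:=\ell\,2^L\binom{\ell+L}{L}$ such keys, each with at most one part. This gives Part 1. Part 2 holds with $\Delta=12w+2$.

For Part 3, the key of the part containing $x$ is a prefix of $c_j(x)$, and the condition on the center holds by the triangle inequality. It thus suffices that $\|c_j(x)-c_j(y)\|_1\le L$. Whatever the shifts are, each $j+\sigma_i$ is uniform when $j$ is. So this distance has mean at most $2\ell/w\le L\xi$, and Markov's inequality applies.

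**Running time.** There are $\ell$ rounds, $m$ shifts and $m$ tables. Each trial hashes and sorts at most $|Q|$ points. A query looks up $m\Lambda$ keys in balanced search trees. ∎

## E A Dynamic Additive Sparsifier for One Cluster

Let $W(x,y)\in[0,1]$ be a symmetric function with zero diagonal. Let $S$ be a set that starts empty and changes by single insertions and deletions, with current size $N\le n$. We also write $W$ for its matrix on $S$, and $\deg(x)=\sum_{y\in S}W(x,y)$. In this section an evaluation of $W$ or $K^\pm$ counts as one operation.

We keep $S$ in *slots* $1,\dots,N$. An insertion fills slot $N+1$, and a deletion moves the last element into the hole. Each update changes at most two slots.

**Definition E.1 (Sampler).** A *$\lambda$-sampler of cost $D$* maintains a symmetric nonnegative matrix $X$ on $S$ with zero diagonal, at most $D$ nonzeros per row, and $\|X-W\|\le\lambda N$. Given $x\in S$, it also estimates $\deg(x)$ to within $\lambda N$. Each update or estimate takes time at most $D$.

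### E.1 A Deterministic Sampler

**Lemma E.2.** *If $W$ is $\Gamma$-factorable with $\Gamma\ge1$, there is a deterministic $\lambda$-sampler of cost $\mathrm{poly}(\Gamma,1/\lambda,\log n)$.*

*Proof.* **The matrix.** Let $\lambda'=\lambda/(22\Gamma)$. Let $A_i$ be the $O(\log(1/\lambda'))$-th power of the matrix of Fact B.3 on $4^i$ vertices, so that $E_i=4^iA_i-J$ has norm at most $\lambda'4^i$. For slots $a,b$ define $M(a,b)=4^iA_i(a,b)$, where $i\ge0$ is least with $\max\{a,b\}\le4^i$.

Let $i^*$ be least with $N\le4^{i^*}$. On the first $4^{i^*}$ slots, $M-J$ is the sum over $i\le i^*$ of the matrices $E_i$, each padded with zeros and with its leading $4^{i-1}\times4^{i-1}$ block erased. Restricting to $N$ slots gives
$$\|M-J\|\le\sum_{i\le i^*}2\lambda'4^i\le11\lambda'N.$$
By Fact B.2, $X=W\circ M$ satisfies $\|X-W\|\le\lambda N$. A row of $M$ can be listed in $\mathrm{poly}(1/\lambda',\log n)$ time, and an update changes at most two rows and columns of $X$.

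**The estimates.** Let $\psi^\pm$ be feature maps of $K^\pm$. Put $\psi=\psi^+\oplus\psi^-$ and $\bar\psi=\psi^+\oplus(-\psi^-)$. Both have squared norm at most $2\Gamma$, and $W(x,y)=\langle\bar\psi(x),\psi(y)\rangle$. Inner products of the vectors $\psi(y)$ are values of $K^++K^-$.

Let $s=\lceil(2\Gamma\lambda^{-1}\log n)^2\rceil$. Consider the dyadic tree whose leaves are consecutive groups of $s$ slots. A node of height $i$ whose slots are all occupied stores $s$ elements, each of weight $2^i$. A leaf stores its own elements.

An internal node with child lists $(y_k)$ and $(y_k')$ keeps one element of each pair $y_k,y_k'$. This changes the weighted sum of $\psi$ by
$$2^{i-1}\sum_{k\le s}\pm(\psi(y_k)-\psi(y_k')).$$
Choose each sign so that the new term has nonpositive inner product with the sum of the earlier terms. The change then has norm at most $2^{i-1}\sqrt{8\Gamma s}=2^is\sqrt{2\Gamma/s}$.

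The occupied slots split into $O(\log n)$ full nodes and fewer than $s$ further slots. Estimate $\deg(x)$ from the lists of these nodes and the further elements. The nodes of any one height contribute error at most $N\sqrt{2\Gamma/s}$ to the sum of $\psi$. By Cauchy–Schwarz, the estimate errs by at most $2\Gamma N\log n/\sqrt s\le\lambda N$.

An update recomputes the full ancestors of two slots, using $O(s^2\log n)$ evaluations. ∎

### E.2 Repairing the Degrees

**Lemma E.3 (Degree repair).** *Let $\eta\in(0,1)$ and $\gamma=1/\lceil11/\eta\rceil$. Given a $\gamma^4$-sampler of cost $D$, one can deterministically maintain a graph $H$ on $S$ with*
$$-\eta L_S\preceq L_H-L_W\preceq\eta L_S.$$
*The worst-case update time and the maximum number of neighbors are $\mathrm{poly}(D,1/\eta,\log n)$.*

*Proof.* **Thresholds.** To *refresh* $x$, obtain an estimate $\hat d$ of $\deg(x)$, store $l_x=\hat d-5\gamma N$ and $u_x=\hat d+5\gamma N$, and put $x$ at the back of a queue. After each update, refresh the new element, if any. Then refresh the first $\min\{N,2/\gamma\}$ elements of the queue.

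Suppose $x$ was last refreshed $k$ updates ago, when the size was $N'$. Each later update refreshed $2/\gamma$ elements ahead of $x$, so $k\le\gamma N'/2$. Since $N\ge N'-k\ge N'/2$, we get $k\le\gamma N$. Both the size and $\deg(x)$ have changed by at most $k$. Therefore, at all times,
$$u_x-\deg(x)\in[\gamma N,8\gamma N],\qquad\deg(x)-l_x\in[\gamma N,8\gamma N].\tag{1}$$

**Removing excess.** Call $x$ *heavy* if $(X\mathbf 1)_x>u_x$. We have $\|(X-W)\mathbf 1\|^2\le\gamma^8N^3$. By (1), each heavy element contributes at least $\gamma^2N^2$ to this quantity. So there are at most $\gamma^6N$ heavy elements.

Let $\Pi$ be the coordinate projection onto the other elements, and let $Y=\Pi X\Pi$. Then $(Y\mathbf 1)_x\le u_x$ for every $x$, and
$$\|Y-W\|\le\|\Pi(X-W)\Pi\|+\|W-\Pi W\Pi\|_F\le\gamma^4N+\sqrt2\gamma^3N\le2\gamma^3N.$$

**Filling deficits.** Call $x$ *light* if $(Y\mathbf 1)_x<l_x$. The same count, applied to $Y$, shows that the number $U$ of light elements is at most $4\gamma^4N$.

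Give each light $x$ a set of $p=\gamma^{-2}$ *partners* in $S\setminus\{x\}$, with all these sets disjoint. Any partial assignment can be extended greedily. Indeed, $(p+1)U\le N$, so while a partner is missing at least two elements are unassigned.

Let $Z(x,y)=(l_x-(Y\mathbf 1)_x)/p$ if $y$ is a partner of $x$, and $Z(x,y)=0$ otherwise. Define
$$H=Y+Z+Z^\top.$$

**Correctness.** Since $l_x\le\deg(x)\le N$, the entries of $Z$ lie in $[0,\gamma^2N]$. Its rows have disjoint supports. Hence its column sums are at most $\gamma^2N$, and $\|Z\|$ equals its largest row norm, which is at most $\gamma N$.

Also $((Y+Z)\mathbf 1)_x\in[l_x,u_x]$ for every $x$. Adding the degree error from (1) and the adjacency error gives
$$\|L_H-L_W\|\le(8\gamma+\gamma^2)N+(2\gamma^3+2\gamma)N\le11\gamma N\le\eta N.$$
Both Laplacians annihilate $\mathbf 1$, and $L_S$ acts as $NI$ on $\mathbf 1^\perp$. The claimed inequality follows.

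**Running time.** Store the row sums of $X$ and $Y$ and a list of unassigned elements. An update changes at most $D$ entries of $X$ and $O(1/\gamma)$ thresholds. So only $O(D+1/\gamma)$ elements need to be retested for heaviness. Heaviness depends only on $X$ and the thresholds, so one test never triggers another.

Consequently $O(D(D+1/\gamma))$ entries of $Y$ change, and at most that many stars are created, removed or reweighted. We first release the partners of removed stars. We then assign the missing partners, including a replacement for a deleted one. Each star costs $O(p\log n)$ time.

Every element has at most $D+p+1$ neighbors in $H$. ∎

## F Deterministic Fully Dynamic Spectral Sparsifier for Geometric Graphs

**Theorem F.1 (Formal version of Theorem 2.1).** *Let $f$ be $L$-Lipschitz with growth $\mu$. A deterministic data structure maintains an $\epsilon$-spectral sparsifier $H$ of $G$ under any sequence of updates. Every update takes time at most $T$, and every vertex has at most $T$ neighbors in $H$, where:*

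- *Part 1. In general, $T=\mathrm{poly}(d,\mu,\log\alpha)\cdot(\log n)^{O(L)}\cdot2^{O(L/\epsilon)}$.*
- *Part 2. If $f$ is a Gaussian mixture, $T=\mathrm{poly}(d,\log\alpha)\cdot(\epsilon^{-1}\log n)^{O(L)}$.*

*All hidden constants are absolute.*

We prove accuracy $3\epsilon$ and then rescale $\epsilon$. We may assume that $d,\mu,\log\alpha,1/\epsilon,2^L\le n$, since otherwise storing $G$ itself meets the bounds.

### F.1 Time Blocks

Each insertion receives the next *stamp* $\tau=0,1,2,\dots$. After each insertion by the user, we delete and reinsert the oldest point, which uses one more stamp. A point has at most $n-1$ older points. So when stamp $\tau$ is issued, all current points have stamps at least $\tau-2n$.

Let $I=\lceil\log n\rceil+1$. A *block* of level $i\in\{0,\dots,I\}$ is an interval of stamps $[a2^i,(a+1)2^i)$ with $a\ge0$ an integer. It has at most $4n$ stamps.

**Lemma F.2.** *For each $\tau$ there is an explicit family $\mathcal B(\tau)$ of at most $2(I+1)$ disjoint blocks covering all stamps in $[\tau-2n,\tau)$. If a block of $\mathcal B(\tau)$ has level $i$ and last stamp $s$, then $\tau\ge s+2^i$.*

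*Proof.* Let $e_i=2^i(\lfloor(\tau+1)/2^i\rfloor-1)$, so that $2^i\le\tau+1-e_i<2^{i+1}$. Then $e_0=\tau$ and $e_{I+1}\le\tau-2n$. Each interval $[e_{i+1},e_i)$ consists of one or two aligned intervals of length $2^i$. Take those that are nonnegative, for $i\le I$. Their last stamps are at most $e_i-1\le\tau-2^i$. ∎

### F.2 The Data Structure

Fix the layering of Lemma C.4 for Part 1, or of Lemma C.2 for Part 2.

**Members.** For each block $Q$ and layer $k$, apply Lemma D.2 with $r=r_k$ and $\xi=\epsilon$ to the locations stamped in $Q$, including deleted ones. For each table $j$ and part $A\in\mathcal P_j$ we keep a *cluster* $S$ with two kinds of elements.

- Its *hosts* are the points of $A$ that have not been deleted.
- Its *guests* are the current points $y$, with stamp $\tau$, such that $Q\in\mathcal B(\tau)$ and $A\in\mathcal N_j(y)$.

A reinserted point counts as a new point here. Let $W_S(x,y)=\phi_k(\|x-y\|)$ if one of $x,y$ is a host and the other is a guest, and let $W_S(x,y)=0$ otherwise.

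This function is $\Gamma$-factorable. Let $\Sigma(x,y)$ be $1$ for elements of the same kind and $-1$ otherwise, which is a PSD kernel of rank one. If the layer equals $K^+-K^-$, then
$$W_S=\tfrac12(K^++\Sigma\circ K^-)-\tfrac12(K^-+\Sigma\circ K^+).$$

Each cluster maintains a graph $H_S$ by Lemmas E.2 and E.3, with
$$\eta=\frac{\epsilon}{3(I+1)\Lambda\,\kappa B\mu(2\Delta)^L}.$$
Writing $k(S)$ for the layer of $S$, the output is
$$H=\sum_S\frac{h_{k(S)}}mH_S.$$

**Algorithm 1.**

$\mathrm{Insert}(y)$, with stamp $\tau$:

1. For each $Q\in\mathcal B(\tau)$, layer $k$ and table $j$, add $y$ as a guest to the cluster of every $A\in\mathcal N_j(y)$.
2. For each level $i$, advance the preparation of the latest complete block of that level, if there is one.

$\mathrm{Delete}(y)$: remove $y$ from every cluster that contains it.

To *prepare* a block, we first build its covers. We then insert its surviving points as hosts, one point at a time. For a block of level $i$ with last stamp $s$, this work is spread evenly over the insertions with stamps $s,\dots,s+2^i-1$, never interrupting the insertion of a host. By Lemma F.2, it finishes before the first guest arrives.

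### F.3 Proof of Theorem F.1

**Correctness.** Let $G'=\sum_S(h_{k(S)}/m)W_S$. Consider current points $x,y$ at distance $t$, where $y$ is the newer one and has stamp $\tau$. Exactly one block $Q\in\mathcal B(\tau)$ contains the stamp of $x$. Only in clusters of $Q$ can these points form a host–guest pair.

Let $\theta_k(x,y)$ be the fraction of tables of $(Q,k)$ in which they do. Then
$$G'(x,y)=\sum_k\theta_k(x,y)\,h_k\phi_k(t).$$
We always have $\theta_k\le1$. Part 3 of Lemma D.2 gives $\theta_k\ge1-\epsilon$ when $r_k\ge t$. Definition C.1 now gives, edge by edge,
$$(1-\epsilon)^2L_G\preceq L_{G'}\preceq(1+\epsilon)L_G.\tag{2}$$

By Lemma E.3,
$$\pm(L_H-L_{G'})\preceq\eta\sum_S\frac{h_{k(S)}}mL_S.\tag{3}$$
The right side is a Laplacian, and we bound the weight it gives to $\{x,y\}$. For each layer and table index, a point is a host in at most $I+1$ clusters and a guest in at most $2(I+1)\Lambda$. This count includes partly prepared blocks. So the point lies in at most $3(I+1)\Lambda\kappa m$ clusters.

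If $x$ and $y$ lie in a common cluster of layer $k$, then $t\le\Delta r_k$ by Part 2 of Lemma D.2. Fact B.6 then gives $h_k\le B\mu(2\Delta)^Lf(t)$. By the choice of $\eta$, the weight of $\{x,y\}$ is at most $\epsilon f(t)$.

Hence the right side of (3) is at most $\epsilon L_G$. Together with (2), this shows that $H$ is a $3\epsilon$-spectral sparsifier.

**Running time.** An update makes $O(\kappa\log n)$ cover queries and $O(\kappa m\Lambda\log n)$ cluster updates, including the insertion of hosts. It also spends $\kappa\,\mathrm{poly}(d,\log n,1/\epsilon)$ time building covers. An empty cluster needs no initialization. We store $H$ in a search tree and apply each change of each $H_S$ to it.

The time and the number of neighbors are therefore
$$\mathrm{poly}(d,\log n,1/\epsilon,\mu,\kappa,B,\Gamma,\Lambda,\Delta^L).$$
Here $\Lambda=(\log n)^{O(L)}$, $\Delta=O(\epsilon^{-1}\log n)$ and $L\le\log n$. Substituting Lemmas C.4 and C.2 gives Parts 1 and 2.

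Finally, a block of level $i$ has $O(2^i)$ hosts and guests in total, and it is permanently empty $O(n)$ stamps after it ends. Its memory can then be released over $2^i$ insertions, and stamps can be stored modulo a power of two of order $n$. So the bounds do not depend on the length of the sequence. ∎

## G Sparsifier in the Adversarial Setting

In this section the adversary chooses each update after seeing all earlier random bits. We consider polynomially many updates. "With high probability" means with probability at least $1-n^{-c}$, for any desired constant $c$.

### G.1 A Robust Sampler

**Lemma G.1.** *For every $W$ as in Section E, there is a randomized algorithm that, with high probability, is a $\lambda$-sampler of cost $\mathrm{poly}(1/\lambda,\log n)$ throughout the sequence.*

*Proof.* Degree estimates use $O(\lambda^{-2}\log n)$ fresh uniform samples and Hoeffding's inequality. It remains to maintain $X$.

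**Construction.** Let $\zeta=\lambda/10$ and $s=\lceil C\zeta^{-2}\log n\rceil$ for a large constant $C$. Each slot $a\ge2$ holds $s$ independent uniform samples from $\{1,\dots,a-1\}$. Each sample $b$ adds $(a-1)/s$ to both $M(a,b)$ and $M(b,a)$. We set $X=W\circ M$ on the occupied slots.

A slot $a\in(2^{i-1},2^i]$ redraws its samples after the $\tau$-th update to $S$ is received, whenever $\tau\equiv a\pmod{\lceil\zeta^22^i\rceil}$. This causes $O(\zeta^{-2}\log n)$ redraws per update.

An unoccupied slot keeps its old samples and postpones its draws. When it is filled, it draws only if it has missed a scheduled draw. In the analysis we may assume that all draws occur on schedule, since this only gives the adversary more information.

**Correctness.** Fix a time $\tau$ and a size $1\le N\le\min\{\tau,n\}$. Let $\tau_0=\tau-\lceil2\zeta^2N\rceil+1$. Let $V$ be the weight matrix just after update $\tau_0$ is received, indexed by slots and truncated or padded with zeros to size $N\times N$.

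At time $\tau$, all samples of the first $N$ slots were drawn after $V$ was determined, at times fixed in advance. They are therefore independent of $V$ and of each other.

Given $V$, the matrix $V\circ M$ has mean $V$ and is a sum of independent matrices of norm at most $N/s$. The sum of their expected squares is diagonal, and its entry at slot $b$ is at most
$$\frac{N^2}s+\sum_{b<a\le N}\frac{a-1}s\le\frac{2N^2}s.$$
The same bounds hold with $J-I$ in place of $V$. By Fact B.5, with high probability,
$$\|V\circ M-V\|\le\zeta N,\qquad\|M-(J-I)\|\le\zeta N.$$
By a Chernoff bound, each row of $M$ also has $O(s\log n)$ nonzeros. Take a union bound over all $\tau$ and $N$.

Now let $N$ be the actual size at time $\tau$. The matrix $W-V$ has entries in $[-1,1]$ and vanishes outside the rows and columns of at most $2(\tau-\tau_0)\le4\zeta^2N$ slots. So $\|W-V\|\le\|W-V\|_F\le3\zeta N$.

The corresponding rows of $J-I$ have norm at most $2\zeta N$, so those of $M$ have norm at most $3\zeta N$. Since $M$ is symmetric and nonnegative, $\|(W-V)\circ M\|\le6\zeta N$. Altogether,
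$$\|X-W\|\le\|(W-V)\circ M\|+\|V\circ M-V\|+\|V-W\|\le10\zeta N=\lambda N.$$

**Running time.** Each slot keeps a list of the occupied slots that sampled it. An update recomputes at most two rows and columns and performs the scheduled redraws. ∎

### G.2 The Sparsifier

**Theorem G.2 (Formal version of Theorem 2.2).** *Let $f$ be coarsely $L$-Lipschitz with growth $\mu$, and fix a constant $c$. There is a randomized data structure with the following guarantee for any $n^c$ updates chosen by an adversary who sees all past random bits. With probability at least $1-n^{-c}$, the graph $H$ is always an $\epsilon$-spectral sparsifier of $G$, and every update time and every number of neighbors is at most*
$$\mathrm{poly}(d,\mu,\log\alpha,1/\epsilon)\cdot(2+L^{-1}\log n)^{O(L)}.$$

*Proof.* Use the data structure of Section F with three changes.

First, for $0\le k\le\lceil\log\alpha\rceil$ use the layers
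$$r_k=2^k,\qquad h_k=2^Lf(r_k),\qquad\phi_k(t)=\frac{f(t)}{h_k}\mathbf 1[r_k/2<t\le r_k].$$
They satisfy $\sum_kh_k\phi_k=f$ on $[1,\alpha]$, with $B=2^L$.

Second, build the covers with $\xi=1/2$. Then $\theta_k(x,y)\ge1/2$ whenever $\phi_k(\|x-y\|)\ne0$. Give such a host–guest pair the weight $\phi_k(\|x-y\|)/(2\theta_k(x,y))\le1$, and give all other pairs weight zero. This weight is computable with one cover query. Multiply each cluster by $2h_k/m$ in place of $h_k/m$. Now $G'=G$ exactly.

Third, replace Lemma E.2 by Lemma G.1. Only the samplers are randomized. There are polynomially many of them, so with high probability all succeed.

The argument following (3) then gives $\pm(L_H-L_G)\preceq2\epsilon L_G$. The time is $\mathrm{poly}(d,\log n,1/\epsilon,\mu,\log\alpha,\Lambda,\Delta^L)$, where now $\Delta=O(1+L^{-1}\log n)$. Since $\log n\le(1+L^{-1}\log n)^L$, rescaling $\epsilon$ gives the theorem. ∎

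## H Necessity of Bounded Growth

**Theorem H.1 (Formal version of Theorem 2.3).** *Let $f$ be coarsely $L$-Lipschitz with $\mu\ge12\cdot8^L$. There are two configurations of $n$ points in $\mathbb R^{O(\log n)}$, with distances in $[1,\alpha]$, that differ in one point and have the following property. Any $\frac12$-spectral sparsifier of the first differs from any $\frac12$-spectral sparsifier of the second in at least $\min\{n,\mu\}/(24\cdot4^L)$ edge weights.*

Alternating between the configurations shows that the bound also holds for amortized, randomized and offline algorithms.

*Proof.* Let $A=2^L$. Choose $1\le r\le R\le\alpha$ with $\beta:=f(R)/f(r)\ge\mu/2\ge6A^3$. The Lipschitz condition forces $R>8r$.

For the first configuration, take $n$ points with distances in $[r,2r]$. A scaled binary code of relative distance $1/4$ provides them in dimension $O(\log n)$. For the second, translate $x_1$ by a vector of length $3R/4$. Its distances to the other points then lie in $[R/2,R]$.

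A $\frac12$-spectral sparsifier preserves each weighted degree up to a factor $1\pm\frac12$. So the degree of $x_1$ in the sparsifier rises by at least
$$(n-1)\Big(\frac{f(R)}{2A}-\frac{3Af(r)}2\Big)\ge\frac{(n-1)f(R)}{4A}.$$
In the second sparsifier, the weight of an edge $\{x_1,x_j\}$ is at most the degree of $x_j$. That degree is at most $\frac32A((n-1)f(r)+f(R))$. The number of changed edges is therefore at least
$$\frac{(n-1)\beta}{6A^2(n-1+\beta)}\ge\frac{\min\{n-1,\beta\}}{12A^2}\ge\frac{\min\{n,\mu\}}{24\cdot4^L}.\qquad∎$$

**Example H.2.** Let $f(t)=t^2$ on the line. Fix the points $1,\dots,n-2$ and $2n^2$, and move one more point back and forth between $n-1$ and $n^2$. The aspect ratio is always $2n^2-1$.

The weighted degree of each of the points $1,\dots,n-2$ alternates between $(4+o(1))n^4$ and $(5+o(1))n^4$. Since $1.1\cdot4<0.9\cdot5$, for large $n$ every move changes an edge at each of these points in any $0.1$-spectral sparsifier. Each move thus changes at least $(n-2)/2$ edges.

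This kernel and this sequence satisfy the hypotheses of [CDJ+22, Theorems 2.1 and E.3], which claim $n^{o(1)}$ changes per move. Those statements therefore need an additional assumption, such as $\mu=n^{o(1)}$.
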